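\documentclass{article}

\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\bE}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}

\title{Sharing to the limit: A short proof of the Pareto frontier theorem for two loss systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When two Erlang-B loss systems merge, one of them may end up blocking more calls than before. Nandigam, Jog, Manjunath, Nair and Prabhu introduced two partial sharing models, probabilistic and bounded overflow, to address this. Their main theorem says that in either model, for any positive loads and numbers of servers, there are Pareto-efficient configurations that benefit both providers, and that in each of them some provider shares all its servers.

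We give one short proof that covers both models and includes the monotonicity properties on which the theorem rests. It consists of two applications of Chebyshev's covariance inequality and one of the intermediate value theorem. It needs no derivatives, sample path couplings or estimates of the Erlang-B formula.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Services such as cellular telephony and emergency care must turn away demand when all their servers are busy. Two providers of such a service lose less traffic in total if they combine their servers \cite{SW81}. The gain need not reach both of them, however, and a provider who stands to lose will not cooperate. This makes it useful to have arrangements that lie between separate operation and a merger.

For a small example, give each of two providers one server, and let their loads be $2$ and $1/2$ Erlangs. Their standalone blocking probabilities are $2/3$ and $1/3$. A merger gives both of them $25/53\approx0.47$, which the second would refuse. Suppose instead that the first always lends its server when it is idle, while the second does so with probability $1/8$. The blocking probabilities become $25/39$ and $11/39$, and both providers gain.

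Nandigam et al.\ \cite{NJMNP} show that this is the general picture in their two sharing models. Their main theorem \cite[Theorem~2]{NJMNP} states that the Pareto frontier is non-empty, and that everywhere on it one of the providers lends without restriction.\footnote{All numbering from \cite{NJMNP}, and all comparisons with it, refer to the arXiv version.} Most of their proof goes into a monotonicity theorem, which takes four arguments. Each model has its own derivative computation for the individual blocking probabilities. The overall blocking probability is then handled by a coupling with four types of calls in one model, and by a further computation in the other. We know of no other proof of the theorem. Later work has considered partial pooling in queues with redundancy \cite{MMNP}, and with payments between providers \cite{RNV}.

In this paper we replace the four arguments by one. The key fact is that an extra server increases a provider's mean number of calls by less than one. Hence the conditional mean of the total occupancy, given the number of calls of one provider, increases with that number. Admitting that provider's calls more freely therefore raises the total carried load. To finish, we move along the boundary of the configuration space until this gain is split equally.

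The ingredients have precedents. The strategy of deducing a mutual improvement from an overall one is that of \cite{NJMNP}. Appendix~D of that paper also uses state-dependent admission probabilities, and relates overall blocking to conditional means of the occupancy. Comparing product-form loss systems through likelihood ratios goes back at least to Nain \cite{Nain} and to Ross and Yao \cite{RY}. The key fact above is a discrete form of a known property of truncated log-concave distributions (see \cite{BB}). Our contribution is the short route through these ideas to the theorem. We prove every inequality that we use. The only queueing results we quote are PASTA and insensitivity, which serve, as in \cite{NJMNP}, to write down the blocking probabilities.

Section~\ref{sec:model} puts the two models in a common form and proves the monotonicity properties. Section~\ref{sec:pareto} proves the main theorem and gives the exact frontier. Section~\ref{sec:discuss} comments on the scope of the argument.

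\section{Model and Preliminaries}
\label{sec:model}

There are two providers, $P_1$ and $P_2$, and $P_{-i}$ denotes the one other than $P_i$. Provider $P_i$ owns $N_i\ge1$ servers, and we set $N:=N_1+N_2$. Its calls form a Poisson process of rate $\lambda_i>0$ and have i.i.d.\ holding times with mean $1/\mu_i\in(0,\infty)$. The arrival processes and holding times are all independent. The offered load of $P_i$ is $a_i:=\lambda_i/\mu_i$, and its blocking probability when it operates alone is the Erlang-B value $E(N_i,a_i)$.

\subsection{The two sharing models}

A \emph{sharing configuration} is a point $x=(x_1,x_2)\in[0,1]^2$, where $x_i$ measures how freely $P_i$ lends its servers. Let $n_i$ be the number of calls of $P_i$ in progress. If $n_1+n_2=N$, every arrival is lost. Otherwise an arriving call of $P_i$ is admitted with probability $p_i(n_i)$. The two models of \cite{NJMNP} are the following choices of $p_i(n)$, $0\le n<N$.
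\begin{itemize}
\item \emph{Probabilistic sharing:} $p_i(n)=1$ for $n<N_i$, and $p_i(n)=x_{-i}$ for $n\ge N_i$.
\item \emph{Bounded overflow:} $p_i(n)=\min\{1,\max\{0,N_i+k_{-i}-n\}\}$, where $k_{-i}:=x_{-i}N_{-i}$. Thus $P_i$ may borrow $\lfloor k_{-i}\rfloor$ servers, and one more with probability $k_{-i}-\lfloor k_{-i}\rfloor$.
\end{itemize}
We write $B_i(x)$ for the steady state blocking probability of $P_i$. No server is lent at $(0,0)$, so $B_i(0,0)=E(N_i,a_i)$. Beyond this, we use only two properties, which the models have in common.
\begin{itemize}
\item[(A)] $p_i(n)$ is nonincreasing in $n$, and equals $1$ for $n<N_i$.
\item[(B)] $p_i(n)$ is a continuous nondecreasing function of $x_{-i}$ alone. Any increase in $x_{-i}$ strictly increases $p_i(n)$ for some $n$.
\end{itemize}
The last assertion holds because $\sum_{n<N}p_i(n)=N_i+x_{-i}N_{-i}$ in both models.

\subsection{Carried loads}

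The following standard lemma lets us work with mean occupancies in place of blocking probabilities. Define
\[
r_i(n):=\frac{a_i\,p_i(n)}{n+1},\qquad f_i(0):=1,\qquad f_i(n+1):=r_i(n)f_i(n)\qquad(0\le n<N).
\]
By (A), $r_i$ is nonincreasing.

\begin{lemma}
\label{lemma:load}
The steady state numbers of calls $(X_1,X_2)$ have distribution
\[
\pi(n_1,n_2)\propto f_1(n_1)f_2(n_2),\qquad n_1,n_2\ge0,\quad n_1+n_2\le N.
\]
The carried load $L_i(x):=\bE[X_i]$ is continuous in $x$, and $L_i(x)=a_i(1-B_i(x))$.
\end{lemma}

\begin{proof}
Let $e_i$ be the $i$th unit vector. For $\mathbf n=(n_1,n_2)$ with $n_1+n_2<N$, the definition of $f_i$ gives the detailed balance equations
\[
\lambda_i\,p_i(n_i)\,\pi(\mathbf n)=\mu_i\,(n_i+1)\,\pi(\mathbf n+e_i).
\]
So $\pi$ is the steady state distribution when holding times are exponential. By insensitivity \cite[Theorem~2 and Example~2]{Zachary}, a distribution satisfying these equations remains stationary for all holding time distributions with the same means. Now sum the equations over $\mathbf n$. Since Poisson arrivals see time averages (PASTA), the left side gives $\lambda_i(1-B_i)$. The right side gives $\mu_iL_i$. Continuity follows from (B).
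\end{proof}

\subsection{Monotonicity properties of the carried loads}

A provider who lends more freely loses some carried load, but less than the other provider gains.

\begin{theorem}
\label{thm:mono}
In either sharing model, if $x_i$ increases while $x_{-i}$ is held fixed, then
\begin{enumerate}
\item $L_i$ strictly decreases,
\item $L_{-i}$ strictly increases,
\item $L_1+L_2$ strictly increases.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lemma:load}, this gives all of \cite[Theorem~1]{NJMNP}, since the overall blocking probability is $1-(L_1+L_2)/(a_1+a_2)$ when $\mu_1=\mu_2$.

Our tool is Chebyshev's covariance inequality. Let $Y$ take finitely many real values, and let $Y'$ be an independent copy. If $g$ is nonincreasing and $h$ is nondecreasing on the support of $Y$, then
\begin{equation}
\label{eq:cheb}
\Cov(g(Y),h(Y))=\tfrac12\,\bE\bigl[(g(Y)-g(Y'))(h(Y)-h(Y'))\bigr]\le0.
\end{equation}
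The inequality is strict if neither function is constant on the support, because the product is then negative when $Y$ and $Y'$ are the two extreme values.

We also need the mean number of calls of $P_2$ when it has room for $c$ calls:
\[
m(c):=\frac{\sum_{n=0}^c nf_2(n)}{\sum_{n=0}^c f_2(n)},\qquad\text{so that}\qquad \bE[X_2\mid X_1]=m(N-X_1).
\]

\begin{lemma}
\label{lemma:server}
For $0\le c<N$, we have $m(c)\le m(c+1)<m(c)+1$. The first inequality is strict if $c<N_2$.
\end{lemma}

\begin{proof}
Put $F:=\sum_{n=0}^cf_2(n)$. The number $m(c+1)$ is the weighted average of $m(c)\le c$ and $c+1$, with weights $F$ and $f_2(c+1)$. The latter weight is positive if $c<N_2$. This proves both claims about the first inequality.

For the second, let $Y$ have distribution $f_2/F$ on $\{0,\dots,c\}$, so that $\bE[Y]=m(c)$. Separating the term $n=0$ and shifting the index gives
\[
\sum_{n=0}^{c+1}\bigl(n-1-m(c)\bigr)f_2(n)=-1-m(c)+\sum_{n=0}^{c}\bigl(n-m(c)\bigr)r_2(n)f_2(n).
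\]
The last sum is $F\Cov(r_2(Y),Y)$, which is at most $0$ by \eqref{eq:cheb}. So the left side is negative, which says that $m(c+1)<m(c)+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
By symmetry, take $i=2$. Lower $x_2$ to $\tilde x_2<x_2$, and mark the new quantities with a tilde. By (B), $f_2$ is unchanged and $\tilde f_1\le f_1$. The support of $X_1$ under $\pi$ is the set $\{0,\dots,K\}$ on which $f_1>0$. On this set,
\[
g(n):=\frac{\tilde f_1(n)}{f_1(n)}=\prod_{j<n}\frac{\tilde p_1(j)}{p_1(j)}
\]
is nonincreasing. By (B), some $j$ has $\tilde p_1(j)<p_1(j)$. By (A), $j\ge N_1$ and $p_1(0)\ge\dots\ge p_1(j)>0$. Hence $K\ge j+1>N_1$, and $g$ is not constant, as $g(j+1)<1=g(0)$.

The distribution $\tilde\pi$ is $\pi$ reweighted by $g(X_1)$. So for any function $Z$ of the state,
\[
\tilde\bE[Z]-\bE[Z]=\frac{\bE[g(X_1)Z]}{\bE[g(X_1)]}-\bE[Z]=\frac{\Cov\bigl(g(X_1),\,\bE[Z\mid X_1]\bigr)}{\bE[g(X_1)]}.
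\]
Take $Z=X_1+X_2$ and $Z=-X_2$. Their conditional means given $X_1=n$ are
\[
n+m(N-n)\qquad\text{and}\qquad -m(N-n).
\]
By Lemma~\ref{lemma:server}, both are nondecreasing in $n$, and both increase strictly from $n=N_1$ to $n=N_1+1\le K$. By \eqref{eq:cheb}, both covariances are negative. Thus $\tilde L_1+\tilde L_2<L_1+L_2$ and $\tilde L_2>L_2$, and consequently $\tilde L_1<L_1$.
\end{proof}

\section{Efficient Partial Sharing Configurations}
\label{sec:pareto}

We now prove the main theorem, starting from two definitions of \cite{NJMNP}. Say that $y$ \emph{dominates} $x$ if $B_i(y)\le B_i(x)$ for both $i$, with strict inequality for at least one.

\begin{definition}
A configuration $x$ is \emph{QoS-stable} if both providers do strictly better than they would alone, that is, $B_i(x)<E(N_i,a_i)$ for both $i$.
\end{definition}

\begin{definition}
A configuration is \emph{Pareto-efficient} if it is QoS-stable and no configuration in $[0,1]^2$ dominates it.
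\end{definition}

\begin{theorem}[{\cite[Theorem~2]{NJMNP}}]
\label{thm:pareto}
In either sharing model, a Pareto-efficient configuration exists, and every Pareto-efficient configuration $x$ has $x_1=1$ or $x_2=1$.
\end{theorem}

Both assertions come from the next lemma, which takes the place of the gradient condition in \cite[Lemma~4]{NJMNP}.

\begin{lemma}
\label{lemma:improve}
In either sharing model, for every $x\in[0,1)^2$ there is a configuration $y$ with $\max(y_1,y_2)=1$ and $B_i(y)<B_i(x)$ for both $i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pareto}]
By Lemma~\ref{lemma:improve}, every point of $[0,1)^2$ is dominated, which gives the second assertion. At $x=(0,0)$, the lemma provides a QoS-stable configuration $y$. Minimize $B_1+B_2$ over the non-empty compact set $\{z:B_i(z)\le B_i(y),\ i=1,2\}$. A minimizer is QoS-stable. It is also undominated, since a configuration dominating it would lie in the same set and have a smaller sum.
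\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:improve}]
Let $y$ move along the boundary of the square from $(x_1,1)$ through $(1,1)$ to $(1,x_2)$, and put $d_i:=L_i(y)-L_i(x)$. Throughout, $y\ge x$ componentwise and $y\ne x$, so $d_1+d_2>0$ by Theorem~\ref{thm:mono}. By the same theorem, $d_1>0>d_2$ at the start and $d_1<0<d_2$ at the end. By continuity, $d_1=d_2$ somewhere on the way. At that point both are positive, so $B_i(y)=B_i(x)-d_i/a_i<B_i(x)$ for both $i$.
\end{proof}

This completes the proof of the main theorem. The exact frontier follows with little more work. Parametrize the top and right sides of the square by
\[
\gamma(t):=\bigl(\min(t,1),\,\min(2-t,1)\bigr),\qquad 0\le t\le2.
\]

\begin{lemma}
\label{lemma:frontier}
In either sharing model, for each $i$ there is a unique $t_i\in(0,2)$ with $B_i(\gamma(t_i))=E(N_i,a_i)$. Moreover $t_2<t_1$, and the set of Pareto-efficient configurations is $\{\gamma(t):t_2<t<t_1\}$.
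\end{lemma}

Since $\gamma(1)$ is full pooling, the possibilities $t_2<1<t_1$, $1\le t_2$ and $t_1\le1$ are Cases 1, 2 and 3 of \cite[Lemma~5]{NJMNP}. The proof is in Appendix~\ref{app:frontier}.

\section{Discussion}
\label{sec:discuss}

\subsubsection*{Other Sharing Rules}

Properties (A) and (B) concern one provider at a time. All the results above therefore hold for any pair of admission rules that have these properties and lend nothing at $(0,0)$. For instance, one provider may use probabilistic sharing while the other uses bounded overflow.

\subsubsection*{Arbitrary Admission Probabilities}

Some restriction on the $p_i$ is needed. For the probabilistic model, Appendix~D of \cite{NJMNP} argues through a broader claim: for arbitrary admission probabilities, raising any one of them raises $L_1+L_2$. The computation there of $\bE[X_1+X_2\mid X_1\ge l]$ sums over the states with $n_1+n_2\ge l$ instead of those with $n_1\ge l$, and the broader claim is false. To see this, take
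\[
N=2,\quad a_1=1,\quad a_2=10,\quad (p_1(0),p_1(1))=(q,0),\quad (p_2(0),p_2(1))=(\tfrac1{10},1).
\]
Then $f_1=(1,q,0)$ and $f_2=(1,1,5)$, so $L_1+L_2=(11+3q)/(7+2q)$, which is strictly decreasing in $q$. Here (A) fails, and so does the conclusion of Lemma~\ref{lemma:server}, since $m(2)-m(1)=15/14$. Theorems~1 and~2 of \cite{NJMNP} concern only the two sharing models and are correct as stated, as the proofs above show.

\appendix

\section{Proof of Lemma~\ref{lemma:frontier}}
\label{app:frontier}

We follow \cite[Appendix~B]{NJMNP}, with Lemma~\ref{lemma:improve} in place of the optimization step used there. By Theorem~\ref{thm:mono} and Lemma~\ref{lemma:load}, the continuous functions $B_1(\gamma(t))$ and $B_2(\gamma(t))$ are strictly increasing and strictly decreasing, respectively. So no point of $\gamma$ dominates another. Nor can a point of $[0,1)^2$ dominate a point of $\gamma$, since by Lemma~\ref{lemma:improve} some point of $\gamma$ would then do so too. Together with Theorem~\ref{thm:pareto}, this shows that the Pareto-efficient configurations are exactly the QoS-stable points of $\gamma$.

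Theorem~\ref{thm:mono} also gives
\[
B_1(0,1)<B_1(0,0)<B_1(1,0),\qquad B_2(0,1)>B_2(0,0)>B_2(1,0).
\]
Hence each $t_i$ exists, is unique and lies in $(0,2)$, and $\gamma(t)$ is QoS-stable exactly when $t_2<t<t_1$. This interval is non-empty by Theorem~\ref{thm:pareto}. \qed

\end{document}
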